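# Asymptotic Efficiency of Contrastive Losses with In-Batch Negatives: Sigmoid and Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive learner that has found one feature shared by two views becomes slow to find another. Many losses have been designed to reduce this effect, or the related need for large batches, but it has not been known how much a loss can achieve. We determine the optimum. Suppose that the features already learned have density ratio $r$, and that training uses $M$ epochs with batches of size $B$. Among all losses that have reached equilibrium on those features, the largest statistical efficiency for a new independent feature is exactly $\mathbb E[K/(K+r)]$, where $K=M(B-1)$. A reweighted sigmoid loss attains this value. The bound has a finite-sample form that also covers hard-negative mining. The softmax losses InfoNCE and CLIP fall short of it whenever $r$ is not constant. In a bilinear model, one epoch of the sigmoid loss is exponentially more efficient than any number of epochs of either softmax loss.

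## 1 Introduction

Contrastive losses train many of the representations used in vision, language and retrieval. Examples include InfoNCE [van den Oord et al., 2018], its symmetric version CLIP [Radford et al., 2021], the spectral loss [HaoChen et al., 2021] and the sigmoid loss of SigLIP [Zhai et al., 2023]. Each asks a score function to separate observed pairs from negative pairs, which are formed by recombining the members of a batch.

This task can become too easy. T. Chen et al. [2021] found that a few shared random bits can suppress the learning of other features under a variety of losses, and they described this as an open challenge. Robinson et al. [2021a] asked whether contrastive learning can avoid such shortcuts. Two kinds of remedy for an easy task are common. The first changes the loss, for example by reweighting or renormalizing its terms [Song and Ermon, 2020; J. Chen et al., 2021]. The second changes the negatives, using larger batches or hard-negative mining [Robinson et al., 2021b].

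Existing theory does not give the limits of either remedy. Xue et al. [2023] explain feature suppression through simplicity bias and limited embedding dimension. McAllester and Stratos [2020] prove a barrier for estimating mutual information, which is a different problem from learning a score.

The closest results concern noise-contrastive estimation [Gutmann and Hyvärinen, 2012], where negatives are independent draws from a noise distribution. There, the logistic loss is optimal within a family of losses that add one term per observation [Uehara et al., 2018], as it is for ratios of normalizing constants [Bennett, 1976; Meng and Wong, 1996]. Ma and Collins [2018] show that the sigmoid and softmax versions both become efficient as the number of negatives grows. Lee et al. [2023] show that Gaussian noise can cause exponential inefficiency. These results do not treat negatives built from the data, repeated epochs, or arbitrary losses that couple the scores in a batch.

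Our aim is to find the best efficiency available in that setting. We compare a family of estimators through their sandwich covariances, as Liang and Jordan [2008] and Marlin and de Freitas [2011] do for unnormalized models. The main theorem bounds the signal-to-noise ratio of every contrastive gradient at equilibrium. Its last step is the Cauchy–Schwarz argument behind Bennett's estimator. Our contribution is a reduction that makes this argument apply to arbitrary losses and arbitrary rules for selecting negatives from the learned features. We then identify the optimal loss and compute how far softmax falls below it.

## 2 Shortcuts and New Features

Let $X$ and $Y$ take values in finite sets, with a positive joint law $P$. Let $Q$ be the product of its marginals and put $r=P/Q$. Unmarked expectations are under $P$.

The learner currently represents the two views by codes $U=u(X)$ and $V=v(Y)$. The reference law $P$ describes the dependence that these codes have captured, so we assume that $r$ depends only on $(u,v)$. Given $(U,V)$, the views are then independent, with laws $P(\cdot\mid U)$ and $P(\cdot\mid V)$, under both $P$ and $Q$.

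We call a function $g(x,y)$ a **new feature** if

$$\mathbb E[g\mid X,V]=\mathbb E[g\mid U,Y]=0. \tag{2.1}$$

When $g>-1$, the data may follow the law $P_g=(1+g)P$. By Equation 2.1, passing from $P$ to $P_g$ preserves the law of the codes and the conditional law of each single view given the codes. It only adds dependence that the codes miss. Three examples follow.

- **Independent feature:** Let $X=(U,A)$ and $Y=(V,A')$, where the content $(A,A')$ is independent of the shortcut $(U,V)$. If the content has joint law $p$, then $g=p(a,a')/(p(a)p(a'))-1$.
- **Shared bits:** Let $U$ consist of $k$ uniform bits and let $V$ be a noisy copy. As the noise vanishes, $r$ tends to $2^k$ on observed pairs.
- **Product shortcut:** Let $(U,V)$ have many independent, identically distributed components. Then $\log r$ is a sum of independent terms, and its mean is the mutual information.

## 3 A General Contrastive Estimator

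In this section, we define estimators based on batch losses and a larger class of contrastive gradients. We then derive the limiting distribution of the estimators.

### 3.1 Definition of the Estimator

The data are independent pairs $Z_i=(X_i,Y_i)$, $1\le i\le n$, where $n$ is a multiple of $B\ge2$. Each of $M$ epochs partitions the data into batches of size $B$, uniformly and independently. A score $s_\theta(x,y)$ assigns to each batch the matrix $S_{ij}=s_\theta(X_i,Y_j)$.

A **batch loss** is a function $\ell:\mathbb R^{B\times B}\to\mathbb R$ that is unchanged when the batch is reordered. We assume that $\ell$ and $s_\theta$ are twice continuously differentiable. The criterion is

$$L_n(\theta)=\frac1{nM}\sum_{\text{epochs}}\ \sum_{\text{batches}}\ell(S). \tag{3.1}$$

### 3.2 Contrastive Gradients and Equilibrium

Let $\mathcal F$ be generated by all the codes and by auxiliary randomness independent of the data. A **contrastive gradient** is a statistic

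$$G=\sum_{i,j\le n}W_{ij}\,h(X_i,Y_j), \tag{3.2}$$

where $h$ is any real function and the weights $W_{ij}$ are $\mathcal F$-measurable and square integrable. If the current score depends only on the codes, every directional derivative of $nL_n$ has this form, with $h$ the corresponding derivative of the score. Equation 3.2 also permits losses that couple different batches, and weights that are not derivatives of any loss.

The off-diagonal weights vanish outside an $\mathcal F$-measurable set $\mathcal N$ of ordered pairs $i\ne j$. Its **intensity** $\kappa(u,v)$ is defined by

$$\mathbb E\sum_{(i,j)\in\mathcal N}f(U_i,V_j)=n\,\mathbb E_Q[\kappa f]\quad\text{for all }f. \tag{3.3}$$

For Equation 3.1 we can take $\kappa$ to be a constant no larger than $K=M(B-1)$. For mined negatives, it depends on the codes.

The weights are **in equilibrium** if

$$\mathbb E\sum_{i,j}W_{ij}f(U_i,V_j)=0\quad\text{for all }f. \tag{3.4}$$

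For a loss, this says that no change of the score as a function of the existing codes improves the expected loss to first order. The score need not equal $\log r$. Equations 3.3 and 3.4 have the same meaning under $P$ and $P_g$.

### 3.3 Asymptotic Normality

Let $\theta^*$ be a stationary point of $\mathbb E L_n$. Let $\Psi=\nabla_\theta\ell(S)$ be the gradient of one batch at $\theta^*$, and put $\psi(z)=\mathbb E[\Psi\mid Z_1=z]$. For a function $g$ with mean zero, define

$$H=\frac1B\mathbb E\nabla_\theta^2\ell,\qquad D=-\mathbb E[\psi g],\qquad J=\frac{\mathbb E[\Psi\Psi^T]}{MB}+\Big(1-\frac1M\Big)\mathbb E[\psi\psi^T]. \tag{3.5}$$

**Proposition 3.1.** *Fix $B$ and $M$, suppose that $H$ is invertible, and draw the data from $(1+\tau g/\sqrt n)P$. With probability tending to one, $L_n$ has a unique stationary point $\hat\theta$ in a small fixed neighborhood of $\theta^*$. It satisfies*

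$$\sqrt n(\hat\theta-\theta^*)\Rightarrow N(\tau H^{-1}D,\ H^{-1}JH^{-1}).$$

*Proof:* The gradient of $L_n$ is linear in the empirical frequencies of the finitely many possible batch contents. Each batch intersects at most $B(M-1)$ others, so these frequencies are within $O_p(n^{-1/2})$ of their expectations under $P$. The implicit function theorem gives existence, uniqueness and

$$\hat\theta-\theta^*=-H^{-1}\nabla L_n(\theta^*)+o_p(n^{-1/2}).$$

The mean of $\sqrt n\,\nabla L_n(\theta^*)$ tends to $-\tau D$.

Now condition on the partitions. Disjoint batches are independent. Two batches sharing exactly one observation have gradient covariance $\mathbb E[\psi\psi^T]+o(1)$. For any two epochs, the expected number of pairs of observations that share a batch in both is $\binom n2(B-1)^2/(n-1)^2=O(1)$. Thus $n-O_p(1)$ pairs of batches share exactly one observation, and $O_p(1)$ share more. The covariance of $\sqrt n\,\nabla L_n(\theta^*)$ therefore tends to $J$, conditionally in probability and unconditionally.

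A standardized sum of $O(n)$ uniformly bounded variables is asymptotically normal if their dependency graph has bounded degree and the sum has variance of order $n$ [Janson, 1988]. Apply this to each linear functional of the gradient. Functionals with limiting variance zero are handled by Chebyshev's inequality. $\square$

The form of $J$ is familiar from incomplete U-statistics [Blom, 1976].

### 3.4 Efficiency

We define the efficiency for a feature $g$ by

$$e(g)=\sup_a\frac{(a^TD)^2}{(a^TJa)\,\mathbb E[g^2]}, \tag{3.6}$$

with $0/0=0$. This is Pitman's efficiency. To detect a weak multiple of $g$, the best test based on a linear function of $\hat\theta$ needs $1/e(g)$ times as many observations as the likelihood ratio test. For a scalar estimator that is consistent along the perturbation, $D=H$, and $e$ is the usual ratio of asymptotic variances.

## 4 Applications

In this section the score at $\theta^*$ depends only on the codes and is in equilibrium. Its parameter derivatives consist of a new feature $g$ and any number of functions of the codes. We write $W_{ij}=\partial\ell/\partial S_{ij}$ for the weights of one batch, and put $w=-\mathbb E[W_{11}\mid Z_1]$.

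Given the codes, the variables $g_{ij}=g(X_i,Y_j)$ are centered and orthogonal. To see this for two distinct index pairs, average over a view that occurs in only one of them. The other parameters therefore have zero entries in $D$ and zero cross terms in $J$. For the parameter of $g$,

$$D=\mathbb E[wg^2],\qquad J=\frac{\mathbb E[W_{11}^2g_{11}^2+(B-1)W_{12}^2g_{12}^2]}M+\Big(1-\frac1M\Big)\mathbb E[w^2g^2]. \tag{4.1}$$

For an independent feature, $\mathbb E[g^2]$ factors out and

$$e=\frac{(\mathbb Ew)^2}{M^{-1}\,\mathbb E[W_{11}^2+(B-1)W_{12}^2]+(1-M^{-1})\,\mathbb E[w^2]}. \tag{4.2}$$

The equilibrium condition becomes

$$(B-1)\,\mathbb E[W_{12}\mid U_1=u,V_2=v]=r(u,v)\,w(u,v). \tag{4.3}$$

### 4.1 Pairwise Losses

A pairwise loss has the form $\sum_i f_+(S_{ii})+\sum_{i\ne j}f_-(S_{ij})$. Equation 4.3 determines $W_{12}$, and Equation 4.1 gives

$$J=\mathbb E\big[w^2g^2(1+r/K)\big]. \tag{4.4}$$

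For example, the loss of Nguyen et al. [2010] has $f_+(s)=-s$ and $f_-(s)=e^s/(B-1)$. Here $w=1$, so its efficiency for an independent feature is $K/(K+\mathbb Er)$.

### 4.2 The Weighted Sigmoid Loss

We define

$$\ell^{WS}(S)=\sum_i\log\big(1+Ke^{-S_{ii}}\big)+M\sum_{i\ne j}\log\big(1+e^{S_{ij}}/K\big). \tag{4.5}$$

For $M=1$, this is the SigLIP loss with bias $-\log(B-1)$. The factor $M$ compensates for the fact that positive pairs repeat in every epoch while negative pairs change.

At $s=\log r$, put $\omega=K/(K+r)$. The weights are $-\omega$ on the diagonal and $M(1-\omega)=r\omega/(B-1)$ off it. The expected loss is therefore stationary under every perturbation of the score. Equations 4.1 and 4.4 give $D=J=\mathbb E[\omega g^2]$, so

$$e^{WS}(g)=\mathbb E[\omega g^2]\big/\mathbb E[g^2]. \tag{4.6}$$

### 4.3 InfoNCE and CLIP

InfoNCE is $-\sum_i\log\pi_{ij}\big|_{j=i}$, where $\pi_{ij}=e^{S_{ij}}/\sum_ke^{S_{ik}}$. Its weights are $W_{ij}=\pi_{ij}-\mathbf 1\{i=j\}$.

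At $s=\log r$, the vector $\pi_{1\cdot}$ is the posterior for the partner of $X_1$, given $X_1$ and the unordered collection of $Y$ values. This implies stationarity under every perturbation of the score. It also gives $\mathbb E\pi_{11}=\mathbb E\sum_j\pi_{1j}^2$. Hence

$$\mathbb Ew=\mathbb E\sum_jW_{1j}^2=\varepsilon,\qquad\text{where }\varepsilon=\mathbb E[1-\pi_{11}].$$

The number $\varepsilon$ is the error rate of a matcher that samples its answer from the softmax.

CLIP averages the row and column versions of InfoNCE, and for CLIP we let $\varepsilon$ be the average of their error rates. Corresponding row and column weights have the same sign. Such numbers satisfy $(a^2+b^2)/4\le((a+b)/2)^2\le(a^2+b^2)/2$. For an independent feature, both losses therefore have

$$e=\frac{\varepsilon^2}{\lambda\varepsilon/M+(1-1/M)\,\mathbb E[w^2]},\qquad \mathbb E[w^2]\le\lambda\varepsilon, \tag{4.7}$$

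with $\lambda=1$ for InfoNCE and $\lambda\in[1/2,1]$ for CLIP. The inequality follows from $\mathbb E[w^2]\le\mathbb E[W_{11}^2]$.

After one epoch, the efficiency of InfoNCE is exactly $\varepsilon$. That of CLIP lies between $\varepsilon$ and $2\varepsilon$.

## 5 Optimal Efficiency Results

Our main theorem holds at every sample size and does not require the new feature to be weak. We write $\mathbb E_g$ and $\operatorname{Var}_g$ for moments under $P_g$.

**Theorem 5.1.** *Let $g$ be a new feature with $0<\delta\le1+g\le\Delta$. Fix any rule for selecting negatives, with intensity $\kappa$. Put*

$$\omega=\frac{\kappa}{\kappa+r},\qquad\mathcal I=\mathbb E[\omega g^2].$$

*Every contrastive gradient whose weights are in equilibrium satisfies*

$$(\mathbb E_gG)^2\le\frac{n\mathcal I}{\delta}\operatorname{Var}_gG. \tag{5.1}$$

*Conversely, the weights $-\omega$ on the diagonal and $1-\omega$ on $\mathcal N$ are in equilibrium. With $h=g$, they give*

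$$(\mathbb E_gG)^2\ge\frac{n\mathcal I}{\Delta}\operatorname{Var}_gG,\qquad \mathbb E_gG=-n\mathcal I.$$

*Proof:* Put $\bar h=\mathbb E[h\mid U,V]$ and

$$h^\circ=h-\mathbb E[h\mid X,V]-\mathbb E[h\mid U,Y]+\bar h.$$

The function $h^\circ$ satisfies Equation 2.1. Define three functions of the codes:

$$\sigma^2=\mathbb E[(h^\circ)^2\mid U,V],\qquad\Gamma=\mathbb E[g^2\mid U,V],\qquad\gamma=\mathbb E[hg\mid U,V].$$

Since $g$ is new, $\gamma=\mathbb E[h^\circ g\mid U,V]$, and so $\gamma^2\le\sigma^2\Gamma$. A subscript $ij$ on a function of the codes means evaluation at $(U_i,V_j)$.

We first compute the mean. Given $\mathcal F$, the observations are independent, and each single view has the same law under $P_g$ as under $P$. Thus

$$\mathbb E_g[h(X_i,Y_j)\mid\mathcal F]=\bar h_{ij}+\mathbf 1\{i=j\}\gamma_{ii}.$$

Subtracting Equation 3.4 with $f=\bar h+(1-\omega)\gamma$ gives

$$\mathbb E_gG=\mathbb E\Big[\sum_iW_{ii}\omega_{ii}\gamma_{ii}-\sum_{(i,j)\in\mathcal N}W_{ij}(1-\omega_{ij})\gamma_{ij}\Big]. \tag{5.2}$$

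Next we bound the variance, using a Hoeffding decomposition conditional on $\mathcal F$. There are functions $a_i$ and $b_i$ such that $G=\sum_iF_i+\sum_{i<j}F_{ij}$, where

$$\begin{aligned}F_i&=W_{ii}h^\circ(X_i,Y_i)+a_i(X_i)+b_i(Y_i),\\F_{ij}&=W_{ij}h^\circ(X_i,Y_j)+W_{ji}h^\circ(X_j,Y_i).\end{aligned}$$

Under $P_g$, the term $F_{ij}$ has mean zero given either $Z_i$ or $Z_j$. All the terms are therefore conditionally uncorrelated.

The conditional law of $Z_i$ under $P_g$ dominates $\delta$ times its conditional law under $P$. Under the latter, $X_i$ and $Y_i$ are independent, and $h^\circ$ is orthogonal to additive functions. Since a variance is the smallest mean squared distance to a constant,

$$\operatorname{Var}_g(F_i\mid\mathcal F)\ge\delta W_{ii}^2\sigma_{ii}^2.$$

For $F_{ij}$, make the same replacement for $Z_i$ alone, again losing a factor $\delta$. The two summands are then independent and centered given $Z_j$. Hence

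$$\mathbb E_g[F_{ij}^2\mid\mathcal F]\ge\delta\big(W_{ij}^2\sigma_{ij}^2+W_{ji}^2\sigma_{ji}^2\big).$$

Adding these bounds and averaging over $\mathcal F$ yields

$$\operatorname{Var}_gG\ge\delta\,\mathbb E\sum_{i,j}W_{ij}^2\sigma_{ij}^2. \tag{5.3}$$

Now apply Cauchy–Schwarz to Equation 5.2, using $\gamma^2\le\sigma^2\Gamma$ and Equation 3.3:

$$(\mathbb E_gG)^2\le\Big(\mathbb E\sum_{i,j}W_{ij}^2\sigma_{ij}^2\Big)\cdot n\,\mathbb E_Q\big[(r\omega^2+\kappa(1-\omega)^2)\Gamma\big].$$

The identity $r\omega^2+\kappa(1-\omega)^2=r\omega$ shows that the second factor is $n\mathcal I$. Together with Equation 5.3, this proves Equation 5.1.

For the converse, equilibrium follows from $\kappa(1-\omega)=r\omega$. With $h=g$ we have $h^\circ=g$, $\bar h=0$ and $a_i=b_i=0$, so the mean is $-n\mathcal I$. The terms $F_i=-\omega_{ii}g(Z_i)$ are independent, each with variance at most $\Delta\mathbb E[\omega^2g^2]$. The terms $F_{ij}$ are centered and uncorrelated with these and with each other. The same replacement argument, now using $1+g\le\Delta$, bounds their total variance by $\Delta n\,\mathbb E_Q[\kappa(1-\omega)^2\Gamma]$. Thus $\operatorname{Var}_gG\le\Delta n\mathcal I$. $\square$

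As the feature weakens, $\delta$ and $\Delta$ tend to one and the two bounds meet. This identifies the optimal batch loss.

**Corollary 5.2.** *Consider any batch loss and any parametrization of the score. Suppose that the score at $\theta^*$ depends only on the codes and is in equilibrium. Then every new feature satisfies*

$$e(g)\le\frac{\mathbb E\big[g^2K/(K+r)\big]}{\mathbb E[g^2]}.$$

*The weighted sigmoid loss attains this bound in the setting of Section 4. For an independent feature, the optimum is*

$$e^*(K)=\mathbb E\Big[\frac K{K+r}\Big]. \tag{5.4}$$

*In the setting of Section 4, a loss attains $e^*(K)$ only if its weights at $\theta^*$ are a constant multiple of the weighted sigmoid weights. In particular, InfoNCE and CLIP are strictly suboptimal unless $r\equiv1$.*

*Proof:* Apply Theorem 5.1 to $G=n\,a^T\nabla L_n(\theta^*)$ and the feature $tg$, using $\kappa\le K$. Divide by $t^2$ and let $t\to0$. This gives

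$$(n\,a^TD)^2\le n\,\mathbb E[g^2K/(K+r)]\operatorname{Var}G.$$

Since $\operatorname{Var}G/n\to a^TJa$, the bound follows. Equation 4.6 shows that it is attained.

For uniqueness, put $\omega=K/(K+r)$. By Jensen's inequality and Equation 4.3, the denominator of Equation 4.2 is at least

$$\mathbb E[w^2(1+r/K)]=\mathbb E[w^2/\omega]\ge(\mathbb Ew)^2/\mathbb E\omega.$$

Equality requires $W_{11}=-w$, $W_{12}=rw/(B-1)$ and $w\propto\omega$.

For either softmax loss, $W_{11}$ is strictly monotone in $r(X_1,Y_2)$ when only $Y_2$ is varied. Since $P$ is positive, $W_{11}$ is a function of $Z_1$ only if $r(x,\cdot)$ is constant for every $x$. That constant must be one. $\square$

Equation 5.4 gives the exact cost of a shortcut. With $k$ shared bits, the optimum tends to $K/(K+2^k)$ as the noise vanishes. Once $2^k$ is well above $K$, each further bit nearly doubles the sample size that the best loss needs.

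For a product shortcut with $d$ components, let each contribute mean $I_1$ and variance $V_1>0$ to $\log r$. If $\log K=dI_1+z\sqrt{dV_1}+o(\sqrt d)$, the central limit theorem gives $e^*(K)\to\Phi(z)$, where $\Phi$ is the standard normal distribution function. The same normal approximation governs error probabilities in channel coding [Polyanskiy et al., 2010].

The theorem also determines the value of mining. Suppose that negatives are selected from a data-independent pool of $N$ candidates per observation, and that $K_0\le N$ are kept on average. Then $\kappa\le N$ and $\mathbb E_Q\kappa=K_0$. For an independent feature, we maximize the concave functional $\mathbb E_Q[\kappa r/(\kappa+r)]$. Its pointwise derivative is $r^2/(\kappa+r)^2$, so the optimum is

$$\kappa=\min(N,cr),$$

where $c$ is set by the budget. It is realized by keeping each candidate with probability $\kappa/N$. Since $c\ge K_0$, its value $\mathbb E\min\{N/(N+r),\,c/(c+1)\}$ lies between $\frac{K_0}{K_0+1}e^*(N)$ and $e^*(N)$. One mined negative per observation thus retains at least half the efficiency of the pool, and no rule improves on the pool. Subsampling with a corrected logit also underlies local case-control sampling [Fithian and Hastie, 2014].

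The guarantee for the weighted sigmoid loss extends, within a factor of two, to all the parameters of any well-specified model.

**Theorem 5.3.** *Suppose that $s_{\theta^*}=\log r$. Put $h=\nabla s_{\theta^*}$, and assume that $\mathcal I_K=\mathbb E[hh^TK/(K+r)]$ is invertible. Let $\rho\le1$ be the maximal correlation of $X$ and $Y$. The asymptotic covariance of the weighted sigmoid estimator satisfies*

$$\Sigma^{WS}\preccurlyeq(1+\rho^2)\,\mathcal I_K^{-1}.$$

*Proof:* Put $\omega=K/(K+r)$. Terms containing second derivatives of the score vanish by stationarity, so

$$H=\mathbb E[\omega(1-\omega)(1+K/r)hh^T]=\mathcal I_K.$$

Fix a vector $a$ and put $\phi=\omega\,a^Th$. Decompose $r\phi$ under $Q$ as $m+\alpha(x)+\alpha'(y)+\chi(x,y)$, where $\alpha$ and $\alpha'$ are centered and $\chi$ is centered in each argument. Then $m=\mathbb E\phi$, $\alpha=\mathbb E[\phi\mid X]-m$ and $\alpha'=\mathbb E[\phi\mid Y]-m$. We have

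$$a^T\Psi=-\sum_i(\phi-m-\alpha-\alpha')(Z_i)+\frac1{B-1}\sum_{i\ne j}\chi(X_i,Y_j).$$

Equation 3.5 now gives

$$a^TJa=\operatorname{Var}\phi-\mathbb E[(\alpha-\alpha')^2]+\frac{\mathbb E_Q[\chi^2]+\mathbb E[\chi(X_1,Y_2)\chi(X_2,Y_1)]}K.$$

Expand $\chi$ in singular bases of the conditional expectation operator on centered functions. If the coefficients are $c_{kl}$ and the singular values are $\rho_k\le\rho$, the last expectation is $\sum_{k,l}c_{kl}c_{lk}\rho_k\rho_l\le\rho^2\mathbb E_Q[\chi^2]$. Also, $\mathbb E_Q[\chi^2]\le\mathbb E[r\phi^2]$. Therefore

$$a^TJa\le(1+\rho^2)\,\mathbb E[\phi^2(1+r/K)]=(1+\rho^2)\,a^T\mathcal I_Ka.$$

The result follows from $\Sigma^{WS}=H^{-1}JH^{-1}$. $\square$

We next ask how far softmax can fall below the optimum. In one epoch, it can at worst square the efficiency.

**Proposition 5.4.** *For an independent feature, InfoNCE and CLIP satisfy $e\ge\varepsilon\ge e^*(B-1)^2$.*

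*Proof:* The first inequality follows from Equation 4.7. For the second, put $k=B-1$. The row error rate is $k\,\mathbb E[r(X_1,Y_2)/\sum_jr(X_1,Y_j)]$. Absorb the numerator into the law of $Y_2$, so that $Y_1$ and $Y_2$ are independent draws from $P(\cdot\mid X_1)$. Call their density ratios $r_1$ and $r_2$. Each remaining ratio has conditional mean one. By Jensen's inequality, the row error rate is at least

$$\mathbb E\frac{k}{r_1+r_2+k}\ge\mathbb E\frac{k^2}{(k+r_1)(k+r_2)}=\mathbb E\Big[\mathbb E\Big(\frac k{k+r}\,\Big|\,X\Big)^2\Big]\ge e^*(k)^2.$$

The same argument applies to columns. $\square$

### 5.1 A Solvable Model

The squaring occurs, at the level of exponents, for an ordinary parameter of a simple model. Let $x,y\in\{\pm1\}^d$ and

$$s_\theta(x,y)=\theta_0+\sum_{k=1}^d\theta_kx_ky_k,\qquad P_\theta\propto e^{s_\theta}.$$

The marginals are uniform, and $s_\theta=\log r$ when $\theta_0=-\sum_k\log\cosh\theta_k$. All parameters are fitted, except that the softmax losses ignore $\theta_0$. We take the true values to be $\theta_k=\sqrt{2I/d}$, so the mutual information tends to $I$ as $d\to\infty$. We measure the efficiency of estimating $\theta_1-\theta_2$ relative to maximum likelihood.

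**Theorem 5.5.** *For fixed $I$, $B$ and $M$, the efficiencies of the weighted sigmoid loss, InfoNCE and CLIP have limits as $d\to\infty$. Now let $I\to\infty$, with $(\log B)/I\to\beta\in[0,1)$ and $(\log M)/I\to\mu\in[0,\infty]$. The limits satisfy*

$$-\frac1I\log e^{WS}\to\frac{(1-\beta-\mu)_+^2}4,\qquad-\frac1I\log e^{\mathrm{softmax}}\to\max\{E_1-\mu,\ 2E_1-E_2\}$$

*for both softmax losses, where*

$$E_k=\begin{cases}\dfrac k{k+1}-k\beta,&\beta\le(k+1)^{-2},\\[6pt](1-\sqrt\beta)^2,&\text{otherwise.}\end{cases}$$

*Proof:* Write $\theta_1=b+c$ and $\theta_2=b-c$. The derivative of the score in $c$ is $g=x_1y_1-x_2y_2$. Exchanging the first two coordinates preserves the law, negates $g$ and fixes the other derivatives. Thus $c$ decouples in $H$, in $J$ and in the Fisher information. Each loss is stationary at the true parameter throughout the family, and differentiating this identity gives $H_{cc}=D_c$. The efficiency is therefore $D_c^2/(J_{cc}\mathbb E[g^2])$.

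Both $D_c$ and $J_{cc}$ are expectations over at most two batches that share one observation. As $d\to\infty$, the bits in the first two coordinates become independent uniform signs, and their contribution to the scores vanishes. The remaining coordinates are independent of them. By the multivariate central limit theorem, the scores converge jointly to independent variables

$$S_{ii}\sim N(I,2I),\qquad S_{ij}\sim N(-I,2I)\quad(i\ne j).$$

The weights are bounded and continuous. Hence the efficiency converges to Equation 4.2 evaluated at these Gaussian scores. The efficiency of an independent feature appended to the model has the same limit, so Equations 4.6 and 4.7 apply.

For the sigmoid loss, $K/(K+e^s)$ is within a factor of two of $\min(1,Ke^{-s})$. Laplace's method gives the exponent

$$\min_t\Big\{\frac{(t-1)^2}4+(t-\beta-\mu)_+\Big\}=\frac{(1-\beta-\mu)_+^2}4.$$

For softmax, write $S_{1j}=(2t_j-1)I$. Then $t_1\sim N(1,1/(2I))$, and $t_j\sim N(0,1/(2I))$ for $j>1$. Rows and columns give the same function

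$$w(t)=\mathbb E\frac T{1+T},\qquad T=\sum_{j>1}e^{2I(t_j-t)}.$$

For $t\in[0,1]$, the inequality $\min(1,x)\le x^t$ gives

$$w(t)\le\min\{1,\ (B-1)\,\mathbb Ee^{2It(t_2-t)}\}=\min\{1,\ (B-1)e^{-It^2}\}.$$

In the other direction,

$$w(t)\ge\tfrac12\Pr\big(\max_{j>1}t_j\ge t\big)\ge\tfrac14\min\{1,\ (B-1)\Pr(t_2\ge t)\}.$$

Thus $w(t)=\exp(-I(t^2-\beta)_++o(I))$ uniformly on $[0,1]$. The region $t_1<0$ contributes at most $e^{-I}$ to $\mathbb E[w^k]$. Since $w$ decreases, the region $t_1>1$ contributes at most $w(1)^k$. These are the exponential orders at the two endpoints, so

$$-\frac1I\log\mathbb E[w^k]\to\min_{0\le t\le1}\big\{(1-t)^2+k(t^2-\beta)_+\big\}=E_k.$$

The minimum is attained at $t=\max\{\sqrt\beta,1/(k+1)\}$. Finally, $\varepsilon=\mathbb Ew$, and the denominator in Equation 4.7 is within a factor of two of $\max\{\varepsilon/M,\mathbb E[w^2]\}$. This gives the stated exponent. $\square$

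The function $E_1$ is the random coding exponent of a very noisy channel [Gallager, 1968]. At any fixed batch size, the theorem gives the following efficiencies, up to factors $e^{o(I)}$.

| Loss | One epoch | Unlimited epochs |
|---|---|---|
| InfoNCE or CLIP | $e^{-I/2}$ | $e^{-I/3}$ |
| Weighted sigmoid | $e^{-I/4}$ | $1$ |

The separation persists for every $\beta<1$. The exponent $2E_1-E_2$ equals $1/3$ on $[0,1/9]$, equals $2\sqrt\beta-3\beta$ on $[1/9,1/4]$, and equals $(1-\sqrt\beta)^2$ on $[1/4,1)$. In each range it strictly exceeds $(1-\beta)^2/4$. One epoch of the sigmoid loss is therefore exponentially more efficient than any number of epochs of softmax. To avoid exponential inefficiency, softmax needs $B\ge e^{I-o(I)}$. The weighted sigmoid loss needs only $MB\ge e^{I-o(I)}$.

## 6 Conclusions and Future Work

We have determined how efficiently a contrastive loss can learn a new feature once it has reached equilibrium on the old ones. No choice of loss removes feature suppression in this regime. Batch size and epochs enter the optimum only through $M(B-1)$, and mining is limited by the size of its pool. A weighted sigmoid loss is optimal, while the standard softmax losses can be exponentially worse.

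The bound does not limit all statistical procedures, since a direct test for a known feature is unaffected by the shortcut. A method can escape it by changing the data, by using terms that are not of the form of Equation 3.2, or by staying away from equilibrium. In the last case, the proof still gives Equation 5.1 after the left side of Equation 3.4, at $f=\bar h+(1-\omega)\gamma$, is subtracted from the mean. Estimating this term under weight decay or a bounded temperature is a natural next step.

Our efficiency comparisons let the sample size grow first, and they do not describe a whole training trajectory. We also do not claim that the sigmoid loss is optimal for refining features that the score already uses. Theorem 5.3 gives a guarantee for those parameters, and finding their exact optimum remains open.
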